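\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rbar}{\overline{\R}}
\newcommand{\rmax}{\R_{\max}}
\newcommand{\lres}{\backslash}
\newcommand{\eps}{\varepsilon}
\newcommand{\pFE}{p_{\mathrm{FE}}}
\newcommand{\pFM}{p_{\mathrm{FM}}}
\newcommand{\sca}[2]{\langle #1\mid #2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{defin}[thm]{Definition}
\title[The number of max-plus finite elements]{Sharp bounds on the number of max-plus finite elements as the time step decreases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We determine how far the number of elements in the max-plus finite element
method of Akian, Gaubert and Lakhoua can be reduced by choosing the elements
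freely. We treat control problems on the $n$-torus with a smooth Hamiltonian,
nonzero dynamics and semiconvex value functions. The error is the worst
sup-norm error over all time steps and all terminal rewards with a given,
large enough, semiconvexity constant. For time steps $\delta\le\eps$, the
least number of elements giving a small error $\eps$ is of order
$\eps^{-(n+1)/2}$. The lower bound holds for all elements, all test functions
and all approximations of the stiffness matrix. It is attained by elements
that depend on the Hamiltonian. If $n\ge2$ and the critical points of the
Hamiltonian are nondegenerate, the order is
$\eps^{-n/2}(1+\sqrt\eps/(\delta+\eps))$ for every $\delta$, against
$\eps^{-n/2}(1+\sqrt\eps/\delta)$ for the max-plus linear method of Fleming
and McEneaney with its best basis.
\end{abstract}
\maketitle

\section{Introduction}
Let $X=\R^n/\Z^n$, and fix a horizon $T>0$. This paper concerns the
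discretization of the problem
\begin{subequations}\label{P}
\begin{gather}
\text{maximize }\int_0^T\ell(x(s),u(s))\,ds+\phi(x(T)),\\
\dot x(s)=f(x(s),u(s)),\qquad x(0)=x\in X,\qquad u(s)\in U .
\end{gather}
\end{subequations}
Write $v^t(x)$ for its value when the horizon is $t$, and put
$S^t\phi=v^t$. The associated Hamilton--Jacobi equation is
\begin{equation}\label{HJ}
\partial_tv=H(x,\nabla v),\qquad
H(x,\xi)=\sup_{u\in U}\big(\ell(x,u)+\xi\cdot f(x,u)\big).
\end{equation}
The semigroup $S^t$ commutes with suprema and with the addition of constants.
This is Maslov's max-plus linearity~\cite{maslov}.

Two methods exploit this property by approximating $v^t$, at the multiples of
a time step $\delta=T/N$, by $\max_{1\le i\le p}(w_i+\lambda_i)$, where the
\emph{finite elements} $w_i$ are fixed. Fleming and McEneaney~\cite{FM}
update the coefficients $\lambda_i$ by a max-plus matrix, that is, by a
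control problem with $p$ states. In the max-plus finite element method of
Akian, Gaubert and Lakhoua~\cite{AGL04}, they are updated by a two-player
game with $p$ states. When all test functions are allowed, the second method
is at least as accurate as the first~\cite[Proposition~4]{AGL04}.

The error analysis of~\cite{AGL04} multiplies a projection error by the
number of steps. For quadratic elements on a grid of mesh $\Delta x$, it
gives the order $\sqrt\delta+\Delta x/\delta$ in dimension one. This became
$\delta+\Delta x/\delta$, in any dimension, in~\cite{AGL08}.
Lakhoua~\cite{lakhoua} replaced the second term by $(\Delta x)^2/\delta$ for
value functions that are both semiconvex and semiconcave,
see~\cite[Section~5]{AGLiu}. The best of these estimates requires about
$(\eps\delta)^{-n/2}$ elements for an error $\eps$. In the other direction,
Gaubert, McEneaney and Qu~\cite{GMQ} showed that about $\eps^{-n/2}$
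quadratic elements with a common Hessian are needed just to represent a smooth
value function. Their bound does not involve $\delta$.

Here we find the cost of the time stepping when the elements are arbitrary.
We assume that $H$ is smooth, that semiconvexity propagates, and that
$f\not\equiv0$; see (H1)--(H3) below. The error is measured in the sup-norm,
at all steps, for the worst $\sigma$-semiconvex terminal reward, where
$\sigma$ is fixed and large enough. Let $\pFE(\eps,\delta)$ and
$\pFM(\eps,\delta)$ be the least numbers of elements with which the finite
element method and the method of Fleming and McEneaney, with exact matrices,
reach a small error $\eps$. For every such problem, we prove that
\begin{equation}\label{main1}
\pFE(\eps,\delta)\asymp\eps^{-(n+1)/2}\qquad\text{when }\delta\le\eps .
\end{equation}
If moreover $n\ge2$ and the critical points of $H$ are nondegenerate, then,
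for all $\delta$,
\begin{equation}\label{main2}
\pFE(\eps,\delta)\asymp\eps^{-n/2}\Big(1+\frac{\sqrt\eps}{\delta+\eps}\Big),
\qquad
\pFM(\eps,\delta)\asymp\eps^{-n/2}\Big(1+\frac{\sqrt\eps}{\delta}\Big).
\end{equation}
In that case the second player saves a factor of exact order $1+\eps/\delta$.
The lower bounds in~\eqref{main2} need neither extra assumption. The first of
them holds for any stationary game with $p$ states, deterministic or
stochastic, started from the max-plus projection of $\phi$.

Our construction also applies to the effective method of~\cite{AGL04}. With
enough test functions, it gives an error $O(\delta+p^{-2/(n+1)})$, and no
choice of elements gives a larger exponent in an estimate of this form. For
comparison, the best choice of $\delta$ in $\delta+(\Delta x)^2/\delta$ gives
$p^{-1/n}$. Our elements depend on $H$, but not on $\phi$. We count elements,
not arithmetic operations, and Section~\ref{s-test} shows that the number of
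test functions cannot be reduced as far when $n\ge2$.

The lower bound for games is related to the first order barrier for monotone
difference schemes~\cite{godunov,HHL}. It is also related to the theorem of
Aldous and Shepp~\cite{AS}, by which an absorption time of mean one in a
continuous time Markov chain with $p$ transient states has variance at least
$1/p$. Unlike these results, it assumes no grid, smoothness or linearity of
the scheme. Its proof combines the rising sun argument of F.~Riesz with a
weighted form of the fooling set method~\cite{KN}; see~\cite{GBC} for related
bounds in max-plus realization theory. The bound for linear schemes uses the
pumping argument of automata theory. Moving basis functions by the semigroup
is an idea found in McEneaney's method~\cite{mce}, where the basis changes at
each step. In our construction one family serves for all steps.

\section{Preliminaries on residuation and characteristics}
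\subsection{Residuation}
We refer to~\cite{BCOQ} for background. Let $\rmax=\R\cup\{-\infty\}$ and
$\rbar=\rmax\cup\{+\infty\}$, with $-\infty$ absorbing for addition. For two
vectors, or two functions, put
$\mu\lres\lambda=\sup\{c\in\R\mid\mu+c\le\lambda\}$. A \emph{finite element}
is any function $X\to\rmax$ that is bounded above and not identically
$-\infty$. Given elements $w_1,\dots,w_p$, set
$W\lambda=\max_i(w_i+\lambda_i)$ and $(W\lres v)_i=w_i\lres v$. Then
\begin{equation}\label{resid}
W\lambda\le v\iff\lambda\le W\lres v ,
\end{equation}
and $Pv=W(W\lres v)$ is the largest combination of the elements lying below
$v$. The same notation is used for a matrix $A$ in place of $W$. If $\lambda$
has the form $A\lres\mu$, then $A\lres(A\lambda)=\lambda$.

A map $F$ is \emph{homogeneous} if it commutes with the addition of real
constants. A monotone homogeneous map satisfies
$\mu\lres\lambda\le F(\mu)\lres F(\lambda)$. In particular, it is
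nonexpansive in the sup-norm.

Let $\lambda,\mu\in\rmax^p$. An index $j$ is \emph{active} for
$(\mu,\lambda)$ if $\lambda_j$ and $\mu_j$ are finite and
$\mu\lres\lambda=\lambda_j-\mu_j$. Such an index exists whenever
$\mu\lres\lambda$ is finite. If the same index $j$ is active for
$(\mu,\lambda)$ and for $(\mu',\lambda')$, then
\begin{equation}\label{exch}
\mu'\lres\lambda+\mu\lres\lambda'\le\mu\lres\lambda+\mu'\lres\lambda' ,
\end{equation}
because the left side is at most $\lambda_j-\mu'_j+\lambda'_j-\mu_j$.

\subsection{Assumptions and smooth solutions}
Let $\Phi_\sigma$ be the set of \emph{$\sigma$-semiconvex} functions on $X$,
that is, of periodic functions $\phi:\R^n\to\R$ such that
$\phi+\frac\sigma2|\cdot|^2$ is convex. The following assumptions are in
force throughout.
\begin{itemize}
\item[(H1)] $H$ is finite and $C^\infty$ on $X\times\R^n$, and every smooth
solution $g$ of~\eqref{HJ} on $X\times[t_1,t_2]$ satisfies
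$g^{t_2}=S^{t_2-t_1}g^{t_1}$.
\item[(H2)] For all $\sigma,T'>0$, there is $\sigma'$ such that
$S^t\Phi_\sigma\subset\Phi_{\sigma'}$ for $0\le t\le T'$.
\item[(H3)] The derivative $H_\xi$ is not identically zero. Equivalently,
$f\not\equiv0$.
\end{itemize}

\begin{exmp}
Let $U$ be a Euclidean space, $f=f_0(x)+f_1(x)u$ and $\ell=V(x)-|u|^2/2$,
with $f_0,f_1,V$ smooth. Then $H=V+\xi\cdot f_0+|f_1^\top\xi|^2/2$, and (H1)
is the classical verification theorem. For $\phi\in\Phi_\sigma$, comparison
with $u=0$ restricts the controls to a fixed ball of $L^2$. For these
controls the flow has uniformly bounded first and second derivatives in the
initial state. The payoffs are therefore uniformly semiconvex, which gives
(H2). When $f=u$ and $V$ is a Morse function, (H3) holds and the critical
points of $H$ are nondegenerate.
\end{exmp}

We use the following facts from the method of characteristics,
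see~\cite{CS}. For initial data in a bounded subset of $C^\infty(X)$,
Equation~\eqref{HJ} has a smooth solution $g^s$ on a common interval
$|s|\le s_0$. Its derivatives are uniformly bounded, and it depends smoothly
on parameters. The graph of $\nabla g^s$ is transported by the flow
$\Gamma^s$ of
\[
\dot x=-H_\xi(x,\xi),\qquad\dot\xi=H_x(x,\xi),
\]
which preserves $H$. Two solutions having the same value and gradient at a
point keep this property along the characteristic through that point.
Finally, with $\nabla H=(H_x,H_\xi)$, Gronwall's lemma gives
\begin{equation}\label{gron}
|\nabla H(\Gamma^s\zeta)|\le C|\nabla H(\zeta)|
\end{equation}
for $\zeta$ in a compact set and $|s|$ small.

We write $|x-y|$ for the distance in $X$. We fix $\rho\in C^\infty(X)$ such
that $\rho(x)=|x|^2/2$ for $|x|\le1/4$ and $\rho\ge1/32$ elsewhere. The
letters $c,C$ denote positive constants, which may change from line to line.
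They depend only on the control problem, $T$ and $\sigma$, as do the
constants implied by $\asymp$ and the meaning of ``$\eps$ small enough''.

\section{The schemes}
\subsection{The max-plus finite element method}
All the schemes below have the form
\begin{equation}\label{scheme}
\lambda^0=W\lres\phi,\qquad\lambda^{k+1}=F(\lambda^k),\qquad
v^{k\delta}\simeq W\lambda^k .
\end{equation}
Let $\sca zv=\sup_X(z+v)$. Given test functions $z_1,\dots,z_q$, the
\emph{ideal method} of~\cite{AGL04} takes
\[
F(\lambda)=A\lres(B\lambda),\qquad A_{ji}=\sca{z_j}{w_i},\qquad
B_{ji}=\sca{z_j}{S^\delta w_i}.
\]
The \emph{effective method} replaces the entry $B_{ji}$ of the stiffness
matrix by $A_{ji}+\delta\sup H(x,\nabla w_i(x))$, where $x$ ranges over the
maximizers of $z_j+w_i$. The \emph{limit method}, in which every function is
a test function, takes $F(\lambda)=W\lres(S^\delta W\lambda)$.

\subsection{Linear schemes and monotone schemes}
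In the method of Fleming and McEneaney, $F$ is the max-plus matrix with
entries $w_i\lres S^\delta w_j\in\rmax$. If $\mu^k$ are its iterates and
$\lambda^k$ those of the limit method, then~\cite[Proposition~4]{AGL04}
\begin{equation}\label{compare}
W\mu^k\le W\lambda^k\le v^{k\delta}.
\end{equation}

\begin{defin}
A \emph{monotone scheme} is a scheme~\eqref{scheme} in which
$F:\rbar^p\to\rbar^p$ is monotone and homogeneous. The elements and the map
$F$ may depend on the control problem and on $\delta$, but not on $k$ or
$\phi$. The scheme is \emph{linear} if $F$ is given by a matrix over $\rmax$.
Its \emph{error} is
\[
\sup_{\phi\in\Phi_\sigma}\ \max_{0\le k\le N}\|W\lambda^k-v^{k\delta}\|_\infty .
\]
\end{defin}

The four methods above are monotone schemes. We let $\pFE(\eps,\delta)$ be
the least $p$ for which the ideal method has error at most $\eps$, for some
$p$ elements and some finite family of test functions. We define
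$\pFM(\eps,\delta)$ in the same way for the method of Fleming and McEneaney.
The next lemma, a variant of~\cite[Lemma~5]{AGL04}, reduces upper bounds on
$\pFE$ to the limit method.

\begin{lem}\label{l-test}
Suppose that all the $w_i$ and $S^\delta w_i$ have Lipschitz constants
smaller than $L_z$. Take $z_j=-L_z|\cdot-x_j|$, where every point of $X$ is
within $\Delta x$ of some $x_j$. Then the error of the ideal method exceeds
that of the limit method by at most $2L_zN\Delta x$. If the $w_i$ are smooth,
the error of the effective method exceeds that of the ideal method by at most
$N\max_i\|S^\delta w_i-w_i-\delta H(\cdot,\nabla w_i)\|_\infty$.
\end{lem}
\begin{proof}
If $g$ has Lipschitz constant smaller than $L_z$, then $x_j$ is the only
maximizer of $z_j+g$. So the $i$th coordinate of the ideal step is the minimum
of $S^\delta W\lambda-w_i$ over the points $x_j$, whereas the limit step takes
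the minimum over $X$. The two differ by at most $2L_z\Delta x$. The effective
step replaces $S^\delta w_i(x_j)$ by $w_i(x_j)+\delta H(x_j,\nabla w_i(x_j))$.
By nonexpansiveness, these differences at most add up over the $N$ steps.
\end{proof}

\section{Lower bounds}
\begin{thm}\label{t-lower}
There is $\sigma_0$, depending only on $H$, such that the following holds for
$\sigma\ge\sigma_0$, for $\eps$ small enough, and for every $\delta=T/N$.
A monotone scheme with error at most $\eps$ satisfies
\begin{equation}\label{lowgame}
p\ge c\,\eps^{-n/2}\Big(1+\frac{\sqrt\eps}{\delta+\eps}\Big).
\end{equation}
If the scheme is linear, then
\begin{equation}\label{lowlin}
p\ge c\,\eps^{-n/2}\Big(1+\frac{\sqrt\eps}{\delta}\Big).
\end{equation}
\end{thm}

We test the scheme on pairs of solutions, one locally convex and one locally
concave, whose point of contact moves. We then bound the number of contacts at
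which one coefficient can be active.

\subsection{Two families of solutions}
\begin{lem}\label{l-kernel}
There are $r_0\in(0,T]$, $\gamma>0$, and smooth families
$\phi_\alpha,\psi_\alpha\in C^\infty(X)$, indexed by
$\alpha=(t,\eta)\in Q=[-r_0,r_0]\times[-r_0,r_0]^{n-1}$, with the following
properties. For fixed $\eta$, they solve~\eqref{HJ} in $(x,t)$. The function
\[
K(\alpha,\beta)=\psi_\beta\lres\phi_\alpha=\min_X(\phi_\alpha-\psi_\beta)
\]
is smooth on $Q^2$, and depends on the two times only through their
difference. Its mixed Hessian satisfies
$d^\top K_{\alpha\beta}\,d\le-\gamma|d|^2$ for all $d\in\R^n$.
\end{lem}
\begin{proof}
Choose $(x_0,\xi_0)$ at which $H_\xi\ne0$. In this proof $H_x$ and $H_\xi$
are evaluated at that point. Identify $\R^{n-1}$ with $H_\xi^\perp$, and take
$\nu>|H_x|/|H_\xi|$. Let $\chi\in C^\infty(X)$ have gradient $\xi_0$ near
$x_0$. Solve~\eqref{HJ} with the initial data
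\[
\phi_{(0,\eta)}=\chi+\nu\rho(\cdot-x_0+\eta),\qquad
\psi_{(0,\eta)}=\chi-\nu\rho(\cdot-x_0+\eta).
\]
For $\alpha=\beta=0$, the difference $\phi_\alpha-\psi_\beta$ has a unique
minimizer $x_0$, with Hessian $2\nu I$. For small $\alpha,\beta$, it thus has
a unique minimizer $x^*(\alpha,\beta)$, which is smooth. The gradients of
$\phi_\alpha$ and $\psi_\beta$ agree at $x^*$. Hence the sum of the two time
derivatives of $K$ is
$H(x^*,\nabla\phi_\alpha)-H(x^*,\nabla\psi_\beta)=0$.

At $\alpha=\beta=0$ and $x=x_0$, the derivatives of $\nabla\phi_\alpha$ and
$\nabla\psi_\beta$ in the parameter direction $d=(t,\eta)$ are
$tH_x+\nu(tH_\xi+\eta)$ and $tH_x-\nu(tH_\xi+\eta)$. The derivative of $x^*$
with respect to $\beta$, in the direction $d$, is the second vector divided by
$2\nu$. Since $K_\alpha=(\partial_\alpha\phi_\alpha)(x^*)$, we get
\[
d^\top K_{\alpha\beta}(0,0)\,d
=\frac1{2\nu}\big(t^2|H_x|^2-\nu^2t^2|H_\xi|^2-\nu^2|\eta|^2\big).
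\]
This form is negative definite, and it suffices to take $r_0$ small.
\end{proof}

Let $\sigma_0$ bound the Hessians of all the $\phi_\alpha$ and $\psi_\alpha$.
Put
\[
D(\alpha,\beta;\alpha',\beta')
=K(\alpha,\beta')+K(\alpha',\beta)-K(\alpha,\beta)-K(\alpha',\beta').
\]
This is an average of $-(\alpha'-\alpha)^\top K_{\alpha\beta}(\beta'-\beta)$
over a product of two segments, so
\begin{equation}\label{twist}
D(\alpha,\beta;\alpha',\beta')\ge\gamma|\alpha'-\alpha|^2
-C|\alpha'-\alpha|\,|(\beta'-\alpha')-(\beta-\alpha)| .
\end{equation}
Also $K((t,\eta),(t',\eta))=G_\eta(t'-t)$, where $G_\eta''\ge\gamma$.

Fix a monotone scheme with error at most $\eps$. Since the error is finite, no
computed coefficient equals $+\infty$. The number
$(W\lres\psi_\beta)\lres(W\lres\phi_\alpha)$ lies between $K(\alpha,\beta)$
and $K(\alpha,\beta)+2\eps$. Label each $\alpha\in Q$ by an index active for
$(W\lres\psi_\alpha,W\lres\phi_\alpha)$. If $\alpha$ and $\alpha'$ have the
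same label, then \eqref{exch} and~\eqref{twist} give
$\gamma|\alpha-\alpha'|^2\le4\eps$. Therefore
\begin{equation}\label{static}
p\ge c\,\eps^{-n/2}.
\end{equation}
This proves the theorem when $\delta\ge\sqrt\eps$. In the rest of the section
we assume $\delta\le\sqrt\eps$, and we set
\[
m=\lfloor r_0/(4\delta)\rfloor,\qquad
\mathcal N=\sqrt\eps\,\Z^{n-1}\cap[-r_0,r_0]^{n-1}.
\]
Then $4m\le N$, $m\delta\ge r_0/8$ and $|\mathcal N|\ge c\,\eps^{-(n-1)/2}$.
For $\eta\in\mathcal N$, let $\lambda^k_\eta$ and $\mu^k_\eta$ be the iterates
of the scheme for the terminal rewards $\phi_{(0,\eta)}$ and
$\psi_{(0,\eta)}$.

\subsection{Monotone schemes}
\begin{proof}[Proof of~\eqref{lowgame}]
\emph{Step 1: the coefficients reproduce $K$.} We claim that
\begin{equation}\label{repro}
\big|\mu^l_{\eta'}\lres\lambda^k_\eta-K((k\delta,\eta),(l\delta,\eta'))\big|
\le2\eps\qquad\text{for }0\le k\le l\le4m .
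\end{equation}
Write $K$ for the value of the kernel appearing here. If
$\mu^l_{\eta'}+b\le\lambda^k_\eta$ with $b\in\R$, then applying $W$ gives
$b\le K+2\eps$. Conversely, since only the difference of the times matters,
\[
W\mu^{l-k}_{\eta'}+K-\eps\le\psi_{((l-k)\delta,\eta')}+K\le\phi_{(0,\eta)} .
\]
By~\eqref{resid} and the initial condition in~\eqref{scheme}, this means that
$\mu^{l-k}_{\eta'}+K-\eps\le\lambda^0_\eta$. Applying $F^k$ completes the
proof of~\eqref{repro}.

\emph{Step 2: a Legendre transform in time.} Let $\Lambda$ be a constant, to
be fixed in Step~3, and let $\Theta=\Lambda\eps\Z\cap[0,\sqrt\eps]$. Put
$\bar r=2m\delta$. For $\eta\in\mathcal N$ and $\theta\in\Theta$, set
$\omega=G_\eta'(\bar r)+\theta$ and
\[
\bar\mu_{\eta,\theta}=\max_{m\le l\le4m}(\mu^l_\eta+\omega l\delta).
\]
For $0\le k\le m$, define
\begin{equation}\label{defE}
E_{\eta,\theta}(k)=\bar\mu_{\eta,\theta}\lres\lambda^k_\eta+\omega k\delta
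=\min_{m\le l\le4m}\big(\mu^l_\eta\lres\lambda^k_\eta-\omega(l-k)\delta\big).
\end{equation}
By~\eqref{repro}, the term of index $l$ is within $2\eps$ of
$G_\eta(r)-\omega r$, where $r=(l-k)\delta$. The value $r=\bar r$ is allowed,
and
\[
G_\eta(r)-\omega r\ge G_\eta(\bar r)-\omega\bar r
+\tfrac\gamma2(r-\bar r)^2-\sqrt\eps\,|r-\bar r| .
\]
Hence there is $C_0$, depending only on $\gamma$, such that every minimizer
$l$ in~\eqref{defE} satisfies
\begin{equation}\label{offset}
|(l-k)\delta-\bar r|\le C_0\sqrt\eps ,
\end{equation}
and such that $|E_{\eta,\theta}(k)-G_\eta(\bar r)+\omega\bar r|\le C_0\eps$.
For small $\eps$, \eqref{offset} forces $l>m$. If $k\ge1$, we may then use
$l-1$ in the minimum defining $E_{\eta,\theta}(k-1)$. Since
$\mu^{l-1}_\eta\lres\lambda^{k-1}_\eta\le\mu^l_\eta\lres\lambda^k_\eta$, the
function $E_{\eta,\theta}$ is nondecreasing. Its total increase is at most
$2C_0\eps$.

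\emph{Step 3: good times.} For $1\le k\le m$, call $(\eta,\theta,k)$
\emph{good} if
\[
E_{\eta,\theta}(k)-E_{\eta,\theta}(k')<\Lambda\eps(k-k')\delta
\qquad\text{for all }0\le k'<k .
\]
Fix $\eta,\theta$. Take the largest bad $k$ and an interval $(k',k]$ for which
the inequality fails, and repeat with the bad times not exceeding $k'$. This
covers the bad times by disjoint intervals of total length at most
$2C_0/(\Lambda\delta)$. With $\Lambda=32C_0/r_0$, this length is at most
$m/2$. There are thus at least $|\mathcal N||\Theta|m/2$ good triples, and
$|\Theta|\asymp\eps^{-1/2}$.

\emph{Step 4: counting.} Label each good triple by an index $j$ active for
$(\bar\mu_{\eta,\theta},\lambda^k_\eta)$. If $l$ attains the maximum in the
$j$th coordinate of $\bar\mu_{\eta,\theta}$, then $l$ is a minimizer
in~\eqref{defE}, and $j$ is active for $(\mu^l_\eta,\lambda^k_\eta)$.

Suppose that $(\eta,\theta,k)$ and $(\eta',\theta',k')$ have the same label,
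with corresponding indices $l,l'$. As $k,k'\le m\le l,l'$, we may
combine~\eqref{exch} and~\eqref{repro} to get
\[
D\big((k\delta,\eta),(l\delta,\eta);(k'\delta,\eta'),(l'\delta,\eta')\big)
\le8\eps .
\]
By~\eqref{twist} and~\eqref{offset},
$|k-k'|\delta+|\eta-\eta'|\le C\sqrt\eps$. A given label therefore occurs for
at most $C$ values of $\eta$, and only in an interval of at most
$C\sqrt\eps/\delta$ values of $k$.

Suppose in addition that $\eta=\eta'$, $k'<k$ and $\theta'<\theta$.
Apply~\eqref{exch} to $(\bar\mu_{\eta,\theta},\lambda^k_\eta)$ and
$(\bar\mu_{\eta,\theta'},\lambda^{k'}_\eta)$. We obtain
\begin{align*}
(\theta-\theta')(k-k')\delta
&\le\big(E_{\eta,\theta}(k)-E_{\eta,\theta}(k')\big)
-\big(E_{\eta,\theta'}(k)-E_{\eta,\theta'}(k')\big)\\
&<\Lambda\eps(k-k')\delta ,
\end{align*}
since the first triple is good and $E_{\eta,\theta'}$ is nondecreasing. This
contradicts $\theta-\theta'\ge\Lambda\eps$. So, for fixed $\eta$, a label
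occurs at most once for each value of the integer $k-\theta/(\Lambda\eps)$.
Altogether it occurs at most $C(|\Theta|+\sqrt\eps/\delta)$ times. It follows
that
\[
p\ge c\,\frac{|\mathcal N|\,|\Theta|\,m}{|\Theta|+\sqrt\eps/\delta}
\ge c\,\frac{\eps^{-(n-1)/2}}{\delta+\eps}.
\]
Together with~\eqref{static}, this gives~\eqref{lowgame}.
\end{proof}

\subsection{Linear schemes}
\begin{proof}[Proof of~\eqref{lowlin}]
Let $F_{ij}$ be the entries of the matrix. A \emph{path of length $l$ from
$\eta'$ to $\eta$} is a sequence of indices $j_0,\dots,j_l$, with the weight
\[
(\mu^0_{\eta'})_{j_0}+F_{j_1j_0}+\dots+F_{j_lj_{l-1}}
+\sup_X(w_{j_l}-\phi_{(m\delta,\eta)}).
\]
The largest such weight is $\sup_X(W\mu^l_{\eta'}-\phi_{(m\delta,\eta)})$.
For $l\le2m$, it is within $\eps$ of $-K((m\delta,\eta),(l\delta,\eta'))$.
For each $\eta\in\mathcal N$, choose a path $\pi_\eta$ of length $m$ from
$\eta$ to $\eta$ with the largest weight.

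Suppose that $\pi_\eta$ at step $k$ and $\pi_{\eta'}$ at step $k'$ visit the
same index. Exchanging their tails gives paths of lengths $m\pm(k-k')$ and
preserves the sum of the weights. Hence
$D(\alpha,\alpha;\alpha',\alpha')\le4\eps$ for $\alpha=(k\delta,\eta)$ and
$\alpha'=(k'\delta,\eta')$. By~\eqref{twist}, $|\eta-\eta'|\le C\sqrt\eps$.
Each index thus lies on at most $C$ of the paths $\pi_\eta$.

Now go along $\pi_\eta$, skipping from each index to its last occurrence
before taking the next step. This splits $\pi_\eta$ into a path without
repeated indices, of length $m-l$, and closed subpaths of total length $l$.
Deleting all the closed subpaths, or running through each of them twice, gives
paths of lengths $m-l$ and $m+l$. Their mean weight is the weight of
$\pi_\eta$. Therefore
\[
\gamma(l\delta)^2\le G_\eta(l\delta)+G_\eta(-l\delta)-2G_\eta(0)\le4\eps .
\]
For small $\eps$ this gives $l\le m/2$, so $\pi_\eta$ visits at least $m/2$
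distinct indices. Hence $p\ge c\,|\mathcal N|m\ge c\,\eps^{-(n-1)/2}/\delta$,
and we conclude with~\eqref{static}.
\end{proof}

\section{Finite elements adapted to the flow}
\begin{thm}\label{t-upper}
Let $\sigma>0$. For $\eps$ small enough, there is a family of
$p\le C\eps^{-(n+1)/2}$ smooth elements, independent of $\delta$, for which
the limit method has error at most $\eps$ for every $\delta=T/N$. With the
test functions of Lemma~\ref{l-test}, for a suitable constant $L_z$, the ideal
method has error at most $\eps+C\Delta x/\delta$, and the effective method has
error at most $\eps+C(\delta+\Delta x/\delta)$.
\end{thm}

The elements are snapshots of smooth solutions starting from quadratic
functions. The centers of these quadratics need only lie on a few hyperplanes,
since the flow sweeps out the remaining direction. Where the flow is slow, we
use more hyperplanes and fewer snapshots.

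\subsection{Choice of the centers}
By (H2), choose $\sigma'$ such that $S^t\Phi_\sigma\subset\Phi_{\sigma'}$ for
$0\le t\le T$. A function $v\in\Phi_{\sigma'}$ has at each point $x_0$ a
\emph{subgradient} $\xi_0$, meaning that
\[
v(x_0+d)\ge v(x_0)+\xi_0\cdot d-\tfrac{\sigma'}2|d|^2
\qquad\text{for all }d\in\R^n .
\]
Taking for $d$ the coordinate vectors and their opposites gives
$|\xi_0|\le L:=\sqrt n\,\sigma'/2$. It follows that $v\ge v(x_0)-n\sigma'$.

Put $\kappa_0=256(1+n\sigma'+\max\rho)$. For $\kappa\in\{\kappa_0,2\kappa_0\}$
and $y\in X$, let $w^s_{\kappa,y}$, $|s|\le s_0$, be the smooth solution
of~\eqref{HJ} with $w^0_{\kappa,y}=-\kappa\rho(\cdot-y)$. The linear map
\[
(H_x,H_\xi)\mapsto\big(H_\xi-H_x/\kappa_0,\;H_\xi-H_x/(2\kappa_0)\big)
\]
is invertible. So there is $c_0>0$ such that, at every point, some coordinate
of $H_\xi-H_x/\kappa$ has modulus at least $c_0|\nabla H|$ for one of the two
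values of $\kappa$.

Let $s_1\le\min(1,s_0/4)$ and $h$ be small positive numbers, with $1/h$ an
integer. In the next two lemmas the constants do not depend on $s_1$, $h$ or
$\tau$. After these lemmas, $s_1$ is fixed.

\begin{defin}
The \emph{level} of $\zeta=(x_0,\xi_0)$, where $|\xi_0|\le L$, is the least
$a\in\{h,2h,4h,\dots\}$ such that $|\nabla H(\zeta)|\le a$. For $a=h$, let
$Y_a=h\Z^n/\Z^n$. For $a>h$, put $M_a=\lceil4/(c_0s_1a)\rceil$, and let $Y_a$
be the set of points of $X$ having one coordinate in $M_a^{-1}\Z$ and all the
others in $h\Z$.
\end{defin}

The levels are bounded above independently of $h$.

\begin{lem}\label{l-center}
Let $\zeta=(x_0,\xi_0)$ have level $a$, and let $0<\tau\le h/a$. There are
$\kappa\in\{\kappa_0,2\kappa_0\}$, $y\in Y_a$ and $s_*\in\tau\Z\cap[0,s_1]$
such that
\[
|\nabla w^{s_*}_{\kappa,y}(x_0)-\xi_0|\le Ch,\qquad
|y-x_0-\xi_0/\kappa|\le C(as_1+h).
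\]
\end{lem}
\begin{proof}
For $0\le s\le s_1$, write $\Gamma^{-s}\zeta=(x(s),\xi(s))$ and
$y(s)=x(s)+\xi(s)/\kappa$. As $|\xi(s)|\le\kappa/4$, we have
$\nabla w^0_{\kappa,y(s)}(x(s))=\xi(s)$. Hence
$\nabla w^s_{\kappa,y(s)}(x_0)=\xi_0$. Moreover $y'=H_\xi-H_x/\kappa$, and
$|y'|+|y''|\le C|\nabla H(\zeta)|$ by~\eqref{gron}.

Suppose that $a>h$, so that $|\nabla H(\zeta)|>a/2$. Choose $\kappa$ so that a
coordinate of $y'(0)$ has modulus at least $c_0|\nabla H(\zeta)|$. Since $s_1$
is small, this coordinate of $y(s)$ moves monotonically, by at least
$c_0s_1a/4\ge1/M_a$. It thus meets $M_a^{-1}\Z$ at some time $\bar s$, and
$y(\bar s)$ is within $\sqrt n\,h$ of a point $y\in Y_a$. If $a=h$, the last
conclusion holds with $\bar s=0$.

Round $\bar s$ down to $s_*\in\tau\Z$. Then
$|y-y(s_*)|\le\sqrt n\,h+Ca\tau\le Ch$. The first inequality follows because
$\nabla w^s_{\kappa,y}$ is Lipschitz in $y$, and the second because
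$|y'|\le Ca$.
\end{proof}

\subsection{Touching the value function from below}
\begin{lem}\label{l-touch}
There are constants $c_1,C_1,C_2>0$ with the following property. Let
$v\in\Phi_{\sigma'}$ have the subgradient $\xi_0$ at $x_0$. Take $a$,
$\kappa$, $y$, $s_*$ as in Lemma~\ref{l-center}, and put
\[
w^s=w^s_{\kappa,y},\qquad b=v(x_0)-w^{s_*}(x_0)-C_1h^2 .
\]
Then there are $\omega\in\R$ and a curve $x(t)$ such that, for all $x\in X$,
$0\le t\le s_1$, $|r|\le s_1$ and $|s|\le3s_1$,
\begin{align}
w^{s_*+t+r}(x)+b-\omega r&\le S^tv(x)-c_1|x-x(t)|^2+C_2a^2r^2,\label{touch}\\
|\partial_s^2w^s(x)|&\le C_2\big(a^2+|x-x(t)|^2\big).\label{second}
\end{align}
\end{lem}
\begin{proof}
We first show that, for $C_1$ large enough,
\begin{equation}\label{below}
g:=w^{s_*}+b+\rho(\cdot-x_0)\le v .
\end{equation}
Since $s_1$ and $h$ are small and $L/\kappa\le1/64$, we have
$|y-x_0|\le1/32$ and $|w^{s_*}-w^0|\le1/2$. We also have
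$\nabla^2w^{s_*}\le-(\kappa-1)I$ on the ball of radius $1/4$ around $y$. Put
$e(x)=(v-w^{s_*})(x)-(v-w^{s_*})(x_0)$. If $|x-x_0|\le1/8$, then
\[
e(x)\ge\tfrac12(\kappa-1-\sigma')|x-x_0|^2-Ch|x-x_0|\ge\rho(x-x_0)-C_1h^2 .
\]
Otherwise $|x-y|\ge3/32$, so $\rho(x-y)-\rho(x_0-y)\ge1/256$, and
$e(x)\ge\kappa/256-1-n\sigma'\ge\max\rho$. This proves~\eqref{below}.

Let $(x(t),\xi(t))=\Gamma^t(x_0,\nabla w^{s_*}(x_0))$, let $\omega$ be the
value of $H$ on this curve, and write $d=|x-x(t)|$. By (H1), $S^tg$ is smooth
for $t\le s_1$, with uniform bounds. The function
\[
S^tg-w^{s_*+t}-b-\rho(\cdot-x(t))
\]
is identically zero at $t=0$, so its Hessian is $O(t)$. It vanishes at $x(t)$
together with its gradient. Its modulus is therefore at most $Ctd^2$. Choose
$c_1$ with $\rho(x)\ge3c_1|x|^2$ on $X$. For small $s_1$, \eqref{below} gives
\begin{equation}\label{gap}
w^{s_*+t}(x)+b\le S^tv(x)-2c_1d^2 .
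\end{equation}

By Lemma~\ref{l-center}, \eqref{gron} and $h\le a$, we have
$|\nabla H|\le Ca$ along the curve. In particular $|x(s-s_*)-x(t)|\le Ca$.
Since $\nabla w^s(x(s-s_*))=\xi(s-s_*)$ and $\nabla w^s$ is Lipschitz, it
follows that $|\nabla H(x,\nabla w^s(x))|\le C(a+d)$. The identities
\[
\nabla\partial_sw=H_x+\nabla^2w\,H_\xi,\qquad
\partial_s^2w=H_\xi\cdot\nabla\partial_sw
\]
now give $|\nabla\partial_sw|\le C(a+d)$ and~\eqref{second}. At $s=s_*+t$ we
have $\partial_sw^s(x(t))=\omega$, hence
$|\partial_sw^s(x)-\omega|\le C(a+d)d$. By Taylor's formula and Young's
inequality,
\[
w^{s_*+t+r}(x)-\omega r-w^{s_*+t}(x)
\le C|r|(a+d)d+Cr^2(a^2+d^2)\le c_1d^2+C_2a^2r^2 ,
\]
provided that $s_1$ is small and $C_2$ is large. Adding~\eqref{gap}
yields~\eqref{touch}.
\end{proof}

Given $v\in\Phi_{\sigma'}$, make these choices for every $x_0\in X$.
By~\eqref{below} and the definition of $b$, the supremum of the functions
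$w^{s_*}+b$ lies between $v-C_1h^2$ and $v$. Max-plus linearity then gives
\begin{equation}\label{cover}
S^tv-C_1h^2\le\sup_{x_0\in X}\big(S^tw^{s_*}+b\big)\le S^tv
\qquad\text{for all }t\ge0 .
\end{equation}

\subsection{Error analysis}
\begin{proof}[Proof of Theorem~\ref{t-upper}]
Set $C_3=C_1+4$ and $C_4=(1+\lceil2T/s_1\rceil)C_3$. Let
\[
\Lambda=\max\big(2C_2,\ C_2(1+C_4/c_1),\ 8C_4/s_1^2\big),\qquad
\tau_a=\frac{h^2}{\Lambda a^2}.
\]
Note that $\tau_a\le h/a$ and $\tau_a\le s_1/2$. The elements are the
functions
\[
w^s_{\kappa,y},\qquad\kappa\in\{\kappa_0,2\kappa_0\},\quad y\in Y_a,\quad
s\in\tau_a\Z\cap[-s_1,3s_1],
\]
where $a$ ranges over the levels. Since $|Y_a|\le Ch^{1-n}/a$, their number is
\[
p\le C\sum_a\frac{h^{1-n}}a\cdot\frac{a^2}{h^2}\le Ch^{-(n+1)} .
\]
We show that the limit method has error at most $C_4h^2$. The first assertion
then follows by taking $h\asymp\sqrt\eps$.

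The approximations are $\hat v^0=P\phi$ and $\hat v^k=PS^\delta\hat v^{k-1}$,
and they satisfy $\hat v^k\le v^{k\delta}$. We always apply
Lemma~\ref{l-center} with $\tau=\tau_a$. By~\eqref{cover} with $t=0$, we have
$\|v-Pv\|_\infty\le C_1h^2$ on $\Phi_{\sigma'}$. If $\delta>s_1$,
nonexpansiveness bounds the error by $(N+1)C_1h^2\le C_4h^2$.

Suppose now that $\delta\le s_1$, and let $m=\lfloor s_1/\delta\rfloor$. We
prove by induction on $k\le N$ that
\begin{equation}\label{induct}
v^{k\delta}-\hat v^k\le(1+\lceil k/m\rceil)C_3h^2 .
\end{equation}
As $m\delta\ge s_1/2$, the right side is at most $C_4h^2$. The case $k=0$ is
known. Let $k\ge1$, and assume~\eqref{induct} for all smaller indices. Write
$k=k_0+i_0$, where $m$ divides $k_0$ and $1\le i_0\le m$. Put
$v=v^{k_0\delta}$ and $e_0=(1+k_0/m)C_3h^2$.

\emph{Step 1: a moving barrier.} Fix $x_0$, apply Lemma~\ref{l-touch} to $v$,
and write $\tau=\tau_a$. For $0\le i\le i_0$ and $s=s_*+i\delta+r$ with
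$|r|\le s_1$, define
\[
\Psi_i^s=w^s+b-\omega r-\Lambda a^2r^2-e_0-2i\delta h^2 .
\]
With $d=|x-x(i\delta)|$, Inequality~\eqref{touch} gives
\begin{equation}\label{slack}
\Psi_i^s(x)\le S^{i\delta}v(x)-e_0-c_1d^2-\tfrac12\Lambda a^2r^2 .
\end{equation}
If $c_1d^2\le C_4h^2$, then \eqref{second} gives
$\partial_s^2\Psi_i^s(x)\ge-3\Lambda a^2$. At such a point $x$, for
$s^-\le s\le s^+$ in the domain of definition, we thus have
\begin{equation}\label{interp}
\Psi_i^s(x)\le\max\big(\Psi_i^{s^-}(x),\Psi_i^{s^+}(x)\big)
+\tfrac32\Lambda a^2(s-s^-)(s^+-s).
\end{equation}

\emph{Step 2: the barrier stays below the approximation.} We show by
induction on $i\le i_0$ that
\begin{equation}\label{barrier}
\Psi_i^s\le\hat v^{k_0+i}\qquad\text{whenever }s\in\tau\Z\text{ and }|r|\le s_1 .
\end{equation}
For $i=0$, this follows from~\eqref{slack} and from~\eqref{induct} at $k_0$.
Let $i\ge1$. The function $\Psi_i^s$ is an element plus a constant. By the
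definition of $P$, it suffices to prove that
$\Psi_i^s(x)\le S^\delta\hat v^{k_0+i-1}(x)$ for every $x$.

By~\eqref{induct} at $k_0+i-1$, the right side is at least
$S^{i\delta}v(x)-C_4h^2$. So \eqref{slack} settles the case
$c_1d^2+\frac12\Lambda a^2r^2\ge C_4h^2$.

In the other case, \eqref{interp} is available and $|r|\le s_1/2$. Let $s^+$
be the least point of $\delta+\tau\Z$ with $s^+\ge s$, and let $s^-=s^+-\tau$.
Both points lie in the domain of definition, since $\tau\le s_1/2$. As
$s+\delta\in\delta+\tau\Z$, we have $s^+-s\le\delta$. Also $s-s^-\le\tau$.
The last term of~\eqref{interp} is thus at most
$\frac32\Lambda a^2\tau\delta=\frac32\delta h^2$. On the other hand,
$s^\pm-\delta\in\tau\Z$, so \eqref{barrier} at $i-1$ gives
\[
\Psi_i^{s^\pm}+2\delta h^2=S^\delta\Psi_{i-1}^{s^\pm-\delta}
\le S^\delta\hat v^{k_0+i-1}.
\]
This proves~\eqref{barrier}.

\emph{Step 3: conclusion of the induction.} Let $t=i_0\delta$ and $x\in X$.
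By~\eqref{cover}, we can choose $x_0$ such that
\[
w^{s_*+t}(x)+b\ge S^tv(x)-(C_1+1)h^2 .
\]
By~\eqref{touch} with $r=0$, we then have $c_1|x-x(t)|^2\le C_4h^2$.
Apply~\eqref{interp} with $i=i_0$ and $s=s_*+t$, taking for $s^\pm$
consecutive points of $\tau\Z$ around $s$. Its last term is at most
$\frac38\Lambda a^2\tau^2\le h^2$. Using~\eqref{barrier} and $t\le1$, we
obtain
\[
\hat v^k(x)\ge\Psi_{i_0}^{s_*+t}(x)-h^2\ge v^{k\delta}(x)-e_0-(C_1+4)h^2 .
\]
This is~\eqref{induct}.

Finally, the elements are uniformly semiconvex. By (H2), they and their images
under $S^\delta$ are uniformly Lipschitz. Each element $w$ satisfies
$\|S^\delta w-w-\delta H(\cdot,\nabla w)\|_\infty\le C\delta^2$, by Taylor's
formula if $\delta\le s_1$, and by boundedness otherwise. The assertions on
the ideal and effective methods follow from Lemma~\ref{l-test}.
\end{proof}

\section{Comparison of the two methods}
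In the preceding proof, the nonlinear projection interpolates between two
consecutive snapshots. For the linear method we store a snapshot for every
time step instead.

\begin{thm}\label{t-linear}
Let $\sigma>0$, and suppose that the Hessian of $H$ is invertible at every
critical point of $H$. For $\eps$ small enough and every $\delta=T/N$, both
$\pFM(\eps,\delta)$ and $\pFE(\eps,\delta)$ are at most
\[
C\eps^{-n/2}\Big(1+\frac{\sqrt\eps}\delta\Big)\quad\text{if }n\ge2,\qquad
C\Big(\frac1{\sqrt\eps}+\frac{\log(1/\eps)}\delta\Big)\quad\text{if }n=1 .
\]
\end{thm}
\begin{proof}
Let $\mathcal C$ be the set of critical points of $H$ in
$X\times\{|\xi|\le L\}$, or any one point of this compact set if there are
none. By nondegeneracy, $\mathcal C$ is finite, and
$\operatorname{dist}(\zeta,\mathcal C)\le C|\nabla H(\zeta)|$ on the compact
set. So the centers given by Lemma~\ref{l-center} at level $a$ lie within $Ca$
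of the finitely many points $x+\xi/\kappa$ with $(x,\xi)\in\mathcal C$. Let
$Y_a'$ be the part of $Y_a$ within this distance. For $a>h$, a ball of radius
$Ca$ meets a bounded number of the hyperplanes carrying $Y_a$. Hence
$|Y_a'|\le C(a/h)^{n-1}$, and this also holds for $a=h$.

Put $\tau_a=\delta/\lceil a\delta/h\rceil$. Then $\tau_a\le h/a$,
$\delta\in\tau_a\Z$ and $1/\tau_a\le a/h+1/\delta$. Take the elements
\[
S^sw^0_{\kappa,y},\qquad\kappa\in\{\kappa_0,2\kappa_0\},\quad y\in Y_a',
\quad s\in\tau_a\Z\cap[0,T+s_1].
\]
Their number is at most $C\sum_a(a/h)^{n-1}(a/h+1/\delta)$. There are
$O(\log(1/h))$ levels, and they are dyadic and bounded. For
$h\asymp\sqrt\eps$, this gives the stated bounds.

Apply Lemma~\ref{l-touch} to $v=\phi$, with $\tau=\tau_a$. For each $x_0$, the
initial coefficient of $w^{s_*}$ is at least $b$. The entry of the matrix of
Fleming and McEneaney leading from $S^sw^0$ to $S^{s+\delta}w^0$ is zero. So
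after $k$ steps the coefficient of $S^{k\delta}w^{s_*}$ is at least $b$.
By~\eqref{cover} and~\eqref{compare}, this method and the limit method both
have error at most $C_1h^2$. By (H2), Lemma~\ref{l-test} applies. It shows
that the ideal method has error at most $2C_1h^2$ when $\Delta x$ is small
enough.
\end{proof}

\begin{cor}\label{c-main}
Assume \textup{(H1)--(H3)}, let $\sigma\ge\sigma_0$, and let $\eps$ be small
enough.
\begin{enumerate}
\item For $\delta\le\eps$, we have $\pFE\asymp\eps^{-(n+1)/2}$ and
$\pFM/\pFE\ge c\,\eps/\delta$.
\item If $n\ge2$ and the critical points of $H$ are nondegenerate, then
\eqref{main2} holds for every $\delta=T/N$, and
$\pFM/\pFE\asymp1+\eps/\delta$.
\item For all large $p$ and all $\delta=T/N$, the effective method reaches an
error $C(\delta+p^{-2/(n+1)})$ with at most $p$ elements and suitable test
functions. No family of monotone schemes satisfies such an estimate with a
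larger exponent in place of $2/(n+1)$.
\end{enumerate}
\end{cor}
\begin{proof}
Theorem~\ref{t-lower} gives all the lower bounds. For the upper bounds on
$\pFE$, use Theorem~\ref{t-upper} when $\delta\le\eps$, with $\eps/2$ in place
of $\eps$ and $\Delta x$ small, and Theorem~\ref{t-linear} when
$\delta\ge\eps$. Theorem~\ref{t-linear} also bounds $\pFM$. This proves (1)
and (2).

For (3), take $\eps\asymp p^{-2/(n+1)}$ and $\Delta x=\eps\delta$ in
Theorem~\ref{t-upper}. Conversely, suppose that the error is at most
$C(\delta+p^{-\beta})$ with $\beta>0$, and take $\delta\le p^{-\beta}$. Then
\eqref{lowgame} gives $p\ge c\,p^{\beta(n+1)/2}$ for large $p$, so
$\beta\le2/(n+1)$.
\end{proof}

\section{The number of test functions}\label{s-test}
Akian, Gaubert and Lakhoua observed that the test functions have to resolve
the kinks of the value function~\cite[Example~10]{AGL04}. The following bound
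makes this quantitative. When $n\ge2$, it shows that an optimal family of
elements is much smaller than any family of test functions that can accompany
it.

\begin{prop}
Let $\sigma$ be large enough and $\delta$ small enough, in terms of $H$ only.
If a scheme with $F(\lambda)=A\lres(B\lambda)$ has error at most $\eps$, where
$A_{ji}=\sca{z_j}{w_i}$ and $B$ is any matrix, then $q\ge c\,\eps^{-n}$.
\end{prop}
\begin{proof}
For $y\in X$, let $g_y(x)=\max_i|\sin2\pi(x_i-y_i)|$. This is a maximum of
$2n$ smooth functions. Solving~\eqref{HJ} backward from each of them shows that
$g_y\in S^\delta\Phi_\sigma$. Likewise $0\in S^\delta\Phi_\sigma$. Let
$\lambda_y$ and $\lambda$ be the coefficients computed at time $\delta$ in
these two cases.

Suppose that $\sca{z_j}{g_y}\ge\sup z_j+5\eps$ for all $j$. Then
$A(\lambda+3\eps)\le A\lambda_y$, so
$\lambda+3\eps\le A\lres(A\lambda_y)=\lambda_y$. Applying $W$ and evaluating
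at $y$ gives $2\eps\le\eps$, which is false. Hence
$\sca{z_j}{g_y}<\sup z_j+5\eps$ for some $j$, and $\sup z_j$ is then finite.

For each $j$, fix a cluster point $\bar x_j$ of a maximizing sequence of
$z_j$. We have shown that every $y\in X$ satisfies $g_y(\bar x_j)<5\eps$ for
some $j$. For a given $j$, the set of such $y$ has volume at most $C\eps^n$.
\end{proof}

Two questions are left open. Our upper bounds use elements that depend on $H$,
and we do not know the best exponent, for $n\ge2$, when one family must serve
for a whole class of Hamiltonians. We have also not treated state constraints
or nonsmooth Hamiltonians, which occur in the examples of~\cite{AGL04}.

\end{document}
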